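# Tight Approximation Results for Covering Integer Programs with Polymatroid Supplies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covering integer programs in which part of the demand can be drawn from polymatroids. The goal is to minimize $c^Tx$ subject to $Ax+\sum_t\lambda_ty^t\ge b$ and $x\le d$. Here $x$ is a nonnegative integer vector, and $y^t$ is any point of an integer polymatroid given by a rank oracle. The entries of $A,c,\lambda$ are arbitrary nonnegative rationals. Let $N$ be the number of rows plus the sum of the ranks. The model contains covering integer programs and submodular cover, together with their combinations with network flows and packings of matroid bases. It raises two questions.

(i) The ratio of Wolsey's greedy algorithm depends on the precision of the data and can be polynomial in the input size. Without polymatroids, Kolliopoulos and Young removed this dependence. Is there in general an $O(\log N)$-approximation, whatever $A$, $b$ and $\lambda$ are?

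(ii) In a 0/1 program, can a point in the convex hull of the feasible solutions be rounded independently, after scaling by only $O(\log N)$, so that every constraint holds exactly?

We answer both questions affirmatively. Our algorithm is randomized and runs in expected polynomial time. It uses failed random samples to build a weaker covering problem with smaller deficiency, so the logarithmic factor is paid once instead of once per numerical scale. The ratio is optimal up to a constant factor, both in the number of rows (unless P = NP) and in the rank (for polynomially many oracle queries).

## 1. Introduction

Approximation ratios for covering problems often depend on the magnitudes of the numbers in the input. This paper removes that dependence for the following class of programs.

Let $V=\{1,\dots,m\}$. An *integer polymatroid* is a nondecreasing submodular function $r:2^V\to\mathbb Z_+$ with $r(\emptyset)=0$. Its *rank* is $r(V)$. Its polytope is $P(r)=\{y\ge0: y(T)\le r(T)\ \forall T\subseteq V\}$, where $y(T)=\sum_{v\in T}y_v$.

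**Definition 1.1** *Let $A\in\mathbb Q_+^{m\times n}$, $b\in\mathbb Q^m$, $c\in\mathbb Q_+^n$, $d\in\mathbb Z_+^n$ and $\lambda\in\mathbb Q_+^k$. Let $r_1,\dots,r_k$ be integer polymatroids on $V$, given by value oracles. The* polymatroidal covering integer program (PCIP) *minimizes $c^Tx$ subject to*
$$Ax+\sum_{t=1}^k\lambda_ty^t\ge b,\qquad y^t\in P(r_t),\qquad x\le d,\qquad x\in\mathbb Z_+^n .$$
*Its* combinatorial size *is $N=m+\sum_tr_t(V)$.*

We assume that $m\ge2$, that every rank is positive and that the program is feasible. Note that $N$ does not depend on $n$ or on $A,b,c,d,\lambda$. Polynomial time means polynomial in $m,n,k,\log N$ and the bit length of the data.

By Edmonds' sum theorem (Theorem 1.1(a) below), suitable vectors $y^t$ exist if and only if
$$(Ax)(T)\ \ge\ p(T):=b(T)-\sum_t\lambda_tr_t(T)\qquad\text{for all }T\subseteq V. \tag{1}$$
A PCIP is therefore a covering program with $2^m$ rows and a supermodular right-hand side. For $k=0$ it is an ordinary covering integer program (CIP) with multiplicity constraints.

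For an example with $k>0$, consider $k$ broadcast sessions that share the links of a network. Session $t$ must send at rate $\lambda_t$ along a fractional packing of spanning trees of its own subgraph. We may buy bundles of link capacity, and we want the cheapest purchase that supports all sessions at once. Here $N$ is polynomial in the size of the network and the number of sessions, while the rates may span exponentially many units.

**Background.** In 1982 Dobson [9] gave an approximation for CIPs whose ratio is logarithmic in the largest column sum of the integer matrix $A$. In the same year Wolsey [22] proved the corresponding bound for submodular cover: greedy achieves $H(\max_jf(\{j\}))$ for an integer-valued $f$, where $H$ is the harmonic number. Both ratios can be polynomial in the input size.

Kolliopoulos and Young [15] replaced Dobson's ratio by $O(\log m)$, using the knapsack cover (KC) inequalities of Carr, Fleischer, Leung and Phillips [3]. Their bound was sharpened by Chen, Harris and Srinivasan [7] and by Chekuri and Quanrud [6]. These analyses take a union bound over the rows, or apply the local lemma to them. On the $2^m$ rows of (1) they give $O(m)$.

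Results that rest on Wolsey's theorem have kept the dependence on the numbers.

* Source location with flow requirements has ratio $1+\ln D$ for integer data with total demand $D$ [18]; see also [16].
* The logarithmic ratio for Set Cover with hard capacities concerns unit demands [8].
* The logarithmic ratio for density deletion concerns unweighted edges and an integer threshold [4].

For several arbitrary submodular constraints, Chekuri et al. [5] obtain a ratio logarithmic in the number of constraints, but they cover only a $1-1/e-\varepsilon$ fraction of each requirement.

**Question 1:** Does every PCIP admit an $O(\log N)$-approximation that satisfies all constraints exactly?

The natural approach is independent rounding. Wolsey's analysis shows that each round of sampling removes a constant fraction of the unmet demand in expectation. So $O(\log N)$ rounds reduce it by a factor polynomial in $N$. However, the part that remains depends on the sample, and it may be governed by polymatroids of much smaller weight. Starting again on that part costs another $O(\log N)$ rounds for every scale.

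**Question 2:** Do $O(\log N)$ rounds of independent sampling suffice for all scales at once?

**Our results.** For Question 1 we give a Las Vegas $O(\log N)$-approximation algorithm (Theorem 4.2). It recovers the $O(\log m)$ bound of [15] when $k=0$. It also gives Wolsey's bound up to a constant factor and an additive $\log n$. One may view it as an analogue, for approximation ratios, of Tardos' theorem on combinatorial linear programs [21]: the guarantee depends on the combinatorial part of the input alone.

For Question 2 we prove the following (Corollary 4.1). Let $x$ be a convex combination of feasible solutions of a 0/1 PCIP, and pick each item $j$ independently with probability $\min\{1,O(\log N)x_j\}$. Then the result is feasible with probability above $1/2$.

The results apply to every covering constraint obtained as follows. Take a nonnegative combination of integer submodular functions of polynomial range, with arbitrary weights, and minimize out auxiliary variables (Corollary 5.1). This gives logarithmic ratios for the broadcast problem above, for servers with polymatroid capacities, and for weighted versions of the three problems in the list. We know of no earlier published polylogarithmic ratio for these problems with unrestricted numbers.

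The ratio cannot be improved to $o(\log N)$ unless P = NP, because Set Cover is a special case [17]. Section 6 shows that the dependence on the ranks is also necessary in the oracle model. Ranks and weights thus behave differently: exponentially large ranks can force a polynomial ratio, and exponentially large weights cannot.

The new idea is to learn from a failed sample instead of buying it. We show that the sets $T$ at which typical samples violate (1) lie in a lattice with a rigid structure. On this lattice the heavily weighted polymatroids can be replaced by linear functions. The result is a weaker covering problem with at most half the initial deficiency, and a *fresh* sample fails on it almost as often as before. Such a replacement can happen at most $m^2+k$ times. The process must therefore end with a valid inequality that cuts off $x$.

Several ingredients are known. The valid inequalities are Wolsey's [22], applied to the weaker problems. The decay estimate in Lemma 2.2 follows [1] and [12]. Fixing the large variables and separating only when rounding fails come from [3, 15]. Recovering a lattice from examples is the closure algorithm of learning theory [14]. The new steps are Lemmas 3.2 and 3.4 and their iteration.

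**Preliminaries.** Write $d_j=1+2+\dots+2^{s-1}+d'$ with $0\le d'<2^s$, and use one 0/1 variable for each summand. This leaves $N$ and the optimum unchanged. From now on a solution is a set $S\subseteq[n]$ of *items*. We put $a_S(T)=\sum_{j\in S}\sum_{v\in T}A_{vj}$, so $S$ is feasible if and only if $a_S(T)\ge p(T)$ for all $T$.

A *ring family* $\mathcal L\subseteq 2^V$ contains $\emptyset$ and is closed under union and intersection. If $v$ lies in some member, let $J_v$ be the smallest member containing $v$. Every $W\in\mathcal L$ equals $\bigcup_{v\in W}J_v$.

An *implication* is a statement "$v\in T\Rightarrow u\in T$" with $u\neq v$, or a statement "$v\notin T$". There are $m^2$ implications. A set belongs to $\mathcal L$ if and only if it obeys every implication obeyed by all members of $\mathcal L$. The ring family generated by a list of sets obeys exactly the implications that all sets in the list obey. We store ring families by their implications. A strictly decreasing sequence of ring families has at most $m^2$ steps.

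We use the following standard facts.

**Theorem 1.1**

*(a) [10] For polymatroids $r_t$ and $\lambda\ge0$ we have $\sum_t\lambda_tP(r_t)=P(\sum_t\lambda_tr_t)$. Moreover, $\max_{y\in P(r)}z^Ty=\int_0^\infty r(\{v:z_v>\theta\})\,d\theta$.*

*(b) [13] Two decreasing events in a product distribution on subsets are nonnegatively correlated.*

*(c) [11, 19] The smallest maximizer of a supermodular function on a ring family can be found in polynomial time.*

*(d) [11] Let a convex set lie in a given box, and let $\nu>0$. The ellipsoid method queries points of polynomial bit length. If it is given a separating hyperplane at every query, it concludes that the set has volume below $\nu$ after a number of queries polynomial in the dimension and in the bit lengths of $\nu$ and the box.*

## 2. A stronger linear relaxation

**Definition 2.1** *A* minorant *is a ring family $\mathcal L$ together with a supermodular function $q:\mathcal L\to\mathbb R$ such that $q(\emptyset)=0$ and $q\le p$ on $\mathcal L$. Its* deficiency *is*
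$$g(S)=\max_{T\in\mathcal L}\,\bigl(q(T)-a_S(T)\bigr)\ \ge 0 ,$$
*and $T(S)$ denotes the smallest maximizer. For $X\subseteq[n]$, the* ring cover (RC) inequality *of the minorant at $X$ is*
$$\sum_{j\notin X}\bigl(g(X)-g(X+j)\bigr)x_j\ \ge\ g(X). \tag{2}$$

For $k=0$, $\mathcal L=\{\emptyset,\{i\}\}$ and $q=p$, these are the KC inequalities of row $i$.

**Lemma 2.1** *The deficiency is nonincreasing and supermodular. The incidence vector of every feasible set satisfies every RC inequality.*

**Proof.** Monotonicity holds because $A\ge0$. Let $T=T(S)$ and $T'=T(S')$. Checking the entries of $A$ one at a time gives
$$a_{S\cap S'}(T\cup T')+a_{S\cup S'}(T\cap T')\le a_S(T)+a_{S'}(T').$$
With the supermodularity of $q$ this yields $g(S\cap S')+g(S\cup S')\ge g(S)+g(S')$. If $S$ is feasible, then $q\le p$ implies
$$0=g(X\cup S)\ge g(X)-\sum_{j\in S\setminus X}\bigl(g(X)-g(X+j)\bigr).\qquad∎$$

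In the rest of this section and in Section 3, fix a minorant, a number $\alpha\ge1$, and a vector $x\ge0$ with $\alpha x_j<1/2$ for all $j$. We use two random sets.

* A *sample* $R$ contains each item $j$ independently with probability $2\alpha x_j$.
* A *half-sample* $H$ contains each item $j$ independently with probability $\alpha x_j$.

We list the items of $H$ in uniformly random order. A list is *clean* if $x$ satisfies (2) at each of its prefixes $X$, including the empty prefix and the whole list.

**Lemma 2.2** $E\bigl[g(H)\cdot\mathbf 1[H\text{ is clean}]\bigr]\le e^{-\alpha}g(\emptyset)$.

**Proof.** Let item $j$ arrive at time $U_j/x_j$, where the $U_j$ are independent and uniform in $[0,1]$. Items with $x_j=0$ never arrive. Let $H_s$ list the arrivals up to time $s$ in order. Then $H_\alpha$ is distributed as the ordered half-sample. The process $H_s$ is a finite Markov chain in which an absent item $j$ is appended at rate $x_j/(1-sx_j)\ge x_j$.

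Put $Z(X)=g(X)$ for clean lists $X$, and $Z(X)=0$ otherwise. An unclean list stays unclean. At a clean list we have $Z(X+j)\le g(X+j)\le g(X)$, so by (2) the drift of $Z$ is at most
$$-\sum_{j\notin X}x_j\bigl(g(X)-g(X+j)\bigr)\le-Z(X).$$
Hence $\frac{d}{ds}E[Z(H_s)]\le-E[Z(H_s)]$, and the lemma follows. ∎

## 3. The Structure of Violated Sets

Lemma 2.2 bounds the deficiency of a half-sample. We now show that such a bound places strong restrictions on the set $T(R)$ of a full sample. We start with a simple observation.

**Lemma 3.1** *Let $\mathcal W\subseteq\mathcal L$ be a nonempty family whose members have a common element, and let $u,w\ge0$. Suppose that $q\ge-u$ on $\mathcal W$. Suppose also that $q\le w$ on every member of $\mathcal L$ contained in the union of two members of $\mathcal W$. Then $q(\bigcap\mathcal W)\ge-m(u+w)$.*

**Proof.** The intersection is attained by at most $m$ members of $\mathcal W$. Intersect them one at a time. If $X$ is the current intersection and $W$ is the next member, then
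$$q(X\cap W)\ge q(X)+q(W)-q(X\cup W)\ge q(X)-u-w.\qquad∎$$

**Lemma 3.2** *Let $\varepsilon>0$ and $0<\delta<1$, and suppose that $\Pr[g(H)>\varepsilon]\le\beta<\delta^2$. Then there is a ring family $\mathcal L^*\subseteq\mathcal L$ with the following two properties.*

*(a) $q(W)\ge-13m^3\varepsilon$ for every $W\in\mathcal L^*$.*

*(b) Call $T$* typical *if $T\in\mathcal L^*$ and $q(W)\le2\varepsilon$ for all $W\in\mathcal L$ with $W\subseteq T$. Then $T(R)$ is typical with probability at least $1-2\beta-m\delta$.*

**Proof.** Call a set $G$ of items *good* if $g(G)\le\varepsilon$. For a good $G$,
$$q(W)\le a_G(W)+\varepsilon\qquad\text{for all }W\in\mathcal L. \tag{3}$$
Call $W\in\mathcal L$ *light* if a half-sample $G$ satisfies $a_G(W)\le2\varepsilon$ with probability at least $\delta$.

Let $W_1$ and $W_2$ be light. By Theorem 1.1(b), both of their events occur with probability at least $\delta^2>\beta$. So both occur for some good $G$, and (3) gives
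$$q(W)\le5\varepsilon\qquad\text{for all }W\in\mathcal L\text{ with }W\subseteq W_1\cup W_2. \tag{4}$$

Let $\mathcal J$ be the family of light sets $W$ with $q(W)\ge-3m\varepsilon$. Let $\mathcal L^*$ be the ring family that $\mathcal J$ generates.

*Proof of (a).* The smallest member $J^*_v$ of $\mathcal L^*$ containing $v$ is the intersection of the members of $\mathcal J$ that contain $v$. By (4) and Lemma 3.1,
$$q(J_v^*)\ge-m(3m+5)\varepsilon\ge-8m^2\varepsilon .$$
Every $W\in\mathcal L^*$ is a union of at most $m$ sets $J^*_v$. Add them one at a time, starting from $\emptyset$. If $X$ is the current union, then $X\cap J_v^*$ lies inside a light set. Therefore
$$q(X\cup J_v^*)\ge q(X)+q(J_v^*)-q(X\cap J_v^*)\ge q(X)-(8m^2+5)\varepsilon .$$
This proves (a).

*Proof of (b).* Split $R$ into disjoint sets $H$ and $H'$ by tossing a fair coin for each item. Each part is distributed as a half-sample, so both are good with probability at least $1-2\beta$.

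Suppose that both are good, and let $T=T(R)$. Since $g(R)\ge0$, we have $q(T)\ge a_H(T)+a_{H'}(T)$. Comparing this with (3), once for $H$ and once for $H'$, gives
$$q(T)\ge0,\qquad a_H(T)\le\varepsilon,\qquad a_{H'}(T)\le\varepsilon. \tag{5}$$
By (3) again, $q(W)\le2\varepsilon$ for every $W\in\mathcal L$ inside $T$. It remains to show that $T$ usually belongs to $\mathcal L^*$.

Condition on a good $H$. Let $\mathcal T$ be the family of all sets $T(H\cup H')$, where $H'$ is good and disjoint from $H$. By (5) and (3), we have $q\ge0$ on $\mathcal T$, and $q\le3\varepsilon$ on every member of $\mathcal L$ inside the union of two members of $\mathcal T$. For $v\in\bigcup\mathcal T$, let $J^H_v$ be the intersection of the members of $\mathcal T$ that contain $v$. Lemma 3.1 gives $q(J_v^H)\ge-3m\varepsilon$.

Call $v$ *frequent* if
$$\Pr[\,H'\text{ is good and }v\in T(R)\mid H\,]\ge\delta .$$
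On this event $J_v^H\subseteq T(R)$, so $a_R(J_v^H)\le2\varepsilon$ by (5).

Given $H$, the set $R$ contains the items independently. Item $j$ has probability $1$ if $j\in H$, and probability $\alpha x_j/(1-\alpha x_j)$ otherwise. Both are at least $\alpha x_j$, so we can couple $R$ to contain an unconditioned half-sample $G$. Hence for frequent $v$ we have $\Pr[a_G(J^H_v)\le2\varepsilon]\ge\delta$. This says that $J_v^H$ is light, and so $J_v^H\in\mathcal J$.

Given $H$, the probability that $H'$ is good and $T(R)$ contains an element that is not frequent is at most $m\delta$. If $H'$ is good and all elements of $T(R)$ are frequent, then
$$T(R)=\bigcup_{v\in T(R)}J_v^H\in\mathcal L^*.\qquad∎$$

The function $q$ is thus nearly zero on the part of $\mathcal L^*$ that lies inside a typical set. It can still be very large on a union of many typical sets. We remove these large values by making some of the polymatroids linear.

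Let $\mathcal L'$ be a ring family, with smallest members $J_v$. Group the elements of $\bigcup\mathcal L'$ into *classes* having the same $J_v$, and choose a set $C$ of class representatives. Let $J_v^-$ be $J_v$ with the class of $v$ removed. It is the union of the sets $J_u\subsetneq J_v$, so it belongs to $\mathcal L'$. For $h:\mathcal L'\to\mathbb R$ with $h(\emptyset)=0$, define the modular function
$$h^\flat(W)=\sum_{v\in C\cap W}\bigl(h(J_v)-h(J_v^-)\bigr).$$

**Lemma 3.3** *If $h$ is submodular, then $h\le h^\flat$ on $\mathcal L'$. Equality holds at $W\in\mathcal L'$ if $h$ is modular on the members of $\mathcal L'$ inside $W$.*

**Proof.** List $C\cap W$ as $v_1,v_2,\dots$ in order of nondecreasing $|J_{v_i}|$. Let $W_i\in\mathcal L'$ be the union of the first $i$ classes. Then $W_{i-1}\cup J_{v_i}=W_i$ and $W_{i-1}\cap J_{v_i}=J_{v_i}^-$. Hence $h(W_i)-h(W_{i-1})\le h(J_{v_i})-h(J^-_{v_i})$, with equality in the modular case. Sum over $i$. ∎

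The minorants used by our algorithm have the form
$$q(T)=\mu(T)-\sum_{t\in I}\lambda_tr_t(T),\qquad \mu\in\mathbb Q^V,\quad I\subseteq[k]. \tag{6}$$
Given $\varepsilon>0$ and sets $T_1,\dots,T_K\in\mathcal L$, we define the *refinement* of such a minorant. Let $\mathcal L'$ be the ring family generated by the $T_i$, and put
$$I'=\{t\in I:\lambda_t\le30m^3\varepsilon\},\qquad q'=\mu-\sum_{t\in I\setminus I'}\lambda_tr_t^\flat-\sum_{t\in I'}\lambda_tr_t .$$
By Lemma 3.3, $q'\le q$ on $\mathcal L'$. So $(\mathcal L',q')$ is again a minorant of the form (6), whatever the sets $T_i$ are.

**Lemma 3.4** *In the setting of Lemma 3.2, let $q$ have the form (6) and let $T_1,\dots,T_K$ be typical. Then:*

*(a) $q'(T)=q(T)$ for every typical $T\in\mathcal L'$;*

*(b) $q'(W)\le30N^5\varepsilon$ for every $W\in\mathcal L'$.*

**Proof.** Note that $\mathcal L'\subseteq\mathcal L^*$.

(a) Let $X,Y\in\mathcal L'$ lie inside $T$. Then
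$$\begin{aligned}&\sum_{t\in I}\lambda_t\bigl(r_t(X)+r_t(Y)-r_t(X\cup Y)-r_t(X\cap Y)\bigr)\\&\qquad=q(X\cup Y)+q(X\cap Y)-q(X)-q(Y)\ \le\ (4+26m^3)\varepsilon\ \le\ 30m^3\varepsilon .\end{aligned}$$
Each expression in parentheses in the sum is a nonnegative *integer*. It must therefore vanish for $t\in I\setminus I'$. For these $t$, Lemma 3.3 gives $r_t^\flat(T)=r_t(T)$.

(b) Each $J_v$ lies inside some $T_i$, so $q(J_v)\le2\varepsilon$. Also $q(J_v^-)\ge-13m^3\varepsilon$. Hence $q^\flat\le15m^4\varepsilon$. Since $\mu^\flat=\mu$ on $\mathcal L'$ and $r_t^\flat\le m\,r_t(V)$,
$$q'=q^\flat+\sum_{t\in I'}\lambda_t(r_t^\flat-r_t)\ \le\ 15m^4\varepsilon+30m^4\varepsilon\sum_tr_t(V)\ \le\ 30N^5\varepsilon.\qquad∎$$

## 4. The approximation algorithm

Fix the parameters
$$\ell=m^2+k+1,\quad K=64\ell^4,\quad\delta=\frac1{1024\,\ell^6},\quad\beta=\frac{\delta^2}2,\quad\alpha=\Bigl\lceil\log_2\frac{120N^5}{\beta}\Bigr\rceil .$$
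Since $\ell\le N^2+1$, we have $\alpha=O(\log N)$. For any $x\ge0$, let $R(x)$ contain each item $j$ independently with probability $\min\{1,2\alpha x_j\}$. The following procedure searches for an RC inequality that explains why $R(x)$ is often infeasible.

ALGORITHM FIND_CUT $(x)$

STEP 0: Let $F=\{j:2\alpha x_j\ge1\}$. Subtract the columns in $F$ from $b$ and delete these items. Set $\mathcal L:=2^V$, $\mu:=b$ and $I:=[k]$. Run Steps 1–3 at most $\ell$ times. Each run is a *phase*.

STEP 1: Draw $16\ell/\beta$ ordered half-samples. If $x$ violates (2) at a prefix $X$ of one of them, return that inequality.

STEP 2: If $g(\emptyset)=0$, stop. Otherwise set $\varepsilon:=g(\emptyset)/(60N^5)$, draw samples $R_1,\dots,R_K$, and compute $T_i:=T(R_i)$.

STEP 3: Replace the minorant by its refinement with respect to $\varepsilon$ and $T_1,\dots,T_K$.

An inequality returned in Step 1 is an RC inequality of the original program. It belongs to the minorant $(\mathcal L,q+a_F)$ and the set $X\cup F$. Each polymatroid is linearized at most once, so all numbers keep polynomial bit length. By Theorem 1.1(c), the procedure runs in expected polynomial time for rational $x$.

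**Theorem 4.1** *Suppose that $R(x)$ is feasible with probability at most $1/2$. Then with probability at least $3/4$, FIND_CUT returns an RC inequality violated by $x$.*

**Proof.** For the current minorant let $\pi=\Pr[g(R)>0]$. Initially $\pi\ge1/2$. As long as $\pi>0$ we have $g(\emptyset)>0$, so the procedure does not stop in Step 2. We prove the following claim.

*A phase that starts with $g(\emptyset)>0$ has one of two outcomes, except with probability at most $1/(4\ell)$. Either it returns an inequality, or it strictly shrinks $\mathcal L$ or $I$ and decreases $\pi$ by at most $1/(4\ell)$.*

Suppose first that a half-sample is unclean with probability above $\beta/2$. Then Step 1 returns an inequality except with probability $e^{-8\ell}\le1/(4\ell)$.

Otherwise, Lemma 2.2 and Markov's inequality give
$$\Pr[g(H)>\varepsilon]\le\beta/2+60N^5e^{-\alpha}\le\beta ,$$
so Lemma 3.2 applies. The set $T(R)$ fails to be typical with probability at most
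$$\zeta:=2\beta+m\delta\le1/(512\,\ell^5).$$
Put $\eta=1/(8\ell^2)$ and consider two events for the samples of Step 2.

1. All the sets $T_i$ are typical. This fails with probability at most $K\zeta\le1/(8\ell)$.
2. Every implication that $T(R)$ violates with probability at least $\eta$ is violated by some $T_i$. This fails with probability at most $m^2(1-\eta)^K\le m^2/(\eta K)\le1/(8\ell)$.

Assume that both events hold, and let $g'$ be the deficiency of the refinement. By Lemma 3.4(b), $g'(\emptyset)\le g(\emptyset)/2$. The minorant has therefore changed, so $\mathcal L'\subsetneq\mathcal L$ or $I'\subsetneq I$.

Now take a fresh sample $R$. By the second event, $T(R)\notin\mathcal L'$ with probability at most $m^2\eta\le1/(8\ell)$. If $T(R)$ is typical and lies in $\mathcal L'$, then Lemma 3.4(a) gives $g'(R)\ge g(R)$. So $\pi$ decreases by at most $1/(8\ell)+\zeta\le1/(4\ell)$. This proves the claim.

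With probability at least $3/4$, every phase has one of the two outcomes, and then $\pi\ge1/4$ throughout. The second outcome can occur at most $m^2+k=\ell-1$ times. Hence some phase returns an inequality. ∎

The proof does not need $x$ to be rational. It therefore answers Question 2.

**Corollary 4.1** *In a 0/1 PCIP, let $x\ge0$ satisfy all RC inequalities. This holds, for example, if $x$ dominates a convex combination of feasible solutions. Then $R(x)$ is feasible with probability greater than $1/2$. In particular, the relaxation given by the RC inequalities has integrality gap at most $4\alpha=O(\log N)$.*

**Proof.** FIND_CUT cannot return an inequality, so Theorem 4.1 gives the first statement. For the second, the expected cost of $R(x)$ conditioned on feasibility is at most $4\alpha\,c^Tx$. ∎

**Theorem 4.2** *There is a randomized algorithm that, given a PCIP, runs in expected polynomial time and always returns a feasible solution of cost $O(\log N)$ times the optimum.*

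**Proof.** If the items of cost zero form a feasible set, return them. Otherwise the optimum is at least the smallest positive cost $c_{\min}$. We try the budgets $B=c_{\min},2c_{\min},4c_{\min},\dots$ in turn. For each budget consider the convex set
$$Q_B=\{x\in[0,2]^n:\ c^Tx\le2B,\ x\text{ satisfies all RC inequalities}\}.$$
The coefficients in (2) are nonnegative. So if an optimal set $S^*$ costs at most $B$, then $Q_B$ contains the box $\mathbf 1_{S^*}+[0,\sigma]^n$, where $\sigma=\min\{1,B/c([n])\}$.

Run the ellipsoid method on $Q_B$ with volume bound $\sigma^n$. A query point that violates the box or the budget is cut off directly. At any other query point $x$, alternate the following two trials until one succeeds.

* Draw $R(x)$. If it is feasible and costs at most $16\alpha B$, output it and halt.
* Run FIND_CUT$(x)$. If it returns an inequality, pass that inequality to the ellipsoid method.

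The expected cost of $R(x)$ is at most $4\alpha B$. If $R(x)$ is feasible with probability above $1/2$, then by Markov's inequality the first trial succeeds with probability at least $1/4$. Otherwise the second trial succeeds with probability at least $3/4$, by Theorem 4.1. The expected number of trials per query is thus constant.

Every inequality passed on is valid for $Q_B$. So once $B\ge c(S^*)$, the ellipsoid method cannot conclude that the volume is below $\sigma^n$, and the algorithm outputs a set. This happens at the latest for a budget $B\le2c(S^*)$. The output therefore costs at most $32\alpha\,c(S^*)$. The vectors $y^t$ are then found by linear programming over the polytopes $P(r_t)$. ∎

## 5. Applications

We first restate Theorem 4.2 in the language of submodular cover. Let $E$ be a set of items and $Z$ a set of auxiliary elements. Consider a function on the subsets of $E\cup Z$ of the form
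$$h=\mu+\sum_{t=1}^k\lambda_th_t .$$
Here $\mu$ is modular, each $\lambda_t\ge0$, and each $h_t$ is submodular with integer values in $[-\rho,\rho]$. The $h_t$ need not be monotone, and they are given by value oracles. We say that $h$ is an *expression of size* $|E\cup Z|+k+\rho$ for the nondecreasing submodular function
$$f(S)=\min\{h(X):S\subseteq X\subseteq E\cup Z\},\qquad S\subseteq E.$$
The size does not count the rational numbers $\mu$ and $\lambda$.

**Corollary 5.1** *Let $f_1,\dots,f_s$ be given by expressions of total size $M$, and let $D_1,\dots,D_s$ be rationals. Finding a minimum-cost set $S$ with $f_i(S)\ge D_i$ for all $i$ has a Las Vegas $O(\log M)$-approximation.*

**Proof.** Consider one constraint $f(S)\ge D$, and let $V=E\cup Z$. If the constraint can be satisfied, then $\lambda_0:=h(V)-D$ is nonnegative. Define the integer polymatroids
$$r_0(T)=\min\{1,|T|\},\qquad r_t(T)=h_t(V\setminus T)-h_t(V)+2\rho|T| .$$
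Put $b(T)=\mu(T)+2\rho|T|\sum_{t\ge1}\lambda_t$. Then $p=b-\sum_{t\ge0}\lambda_tr_t$ satisfies $p(T)=D-h(V\setminus T)$ for $T\ne\emptyset$.

Let item $j$ supply $\max_Tp(T)$ to row $j$ and nothing to other rows. Then $S$ is feasible exactly when $p(T)\le0$ for all $T$ disjoint from $S$. This is equivalent to $f(S)\ge D$. For several constraints use disjoint copies of the rows. The combinatorial size is polynomial in $M$. ∎

**Corollary 5.2** *Each of the following problems has a Las Vegas approximation whose ratio is logarithmic in the stated parameter, for arbitrary nonnegative rational costs, rates, weights, capacities and demands.*

*(a)* Shared base packings. *There are $k$ matroids on $m$ elements, with rates $\lambda_t$ and initial element capacities $u$. Buy capacity bundles, the columns of $A$, so that $\sum_t\lambda_tz^t\le u+Ax$ for some points $z^t$ of the base polytopes. The parameter is $m+k$.*

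*(b)* Servers with polymatroid capacities. *An open server $j$ can deliver any vector in $\lambda_jP(r_j)$ to the clients, where $r_j$ is an integer polymatroid. Open servers, each at most once, so that all demands are met. The parameter is the number of clients plus the sum of the ranks. Rank one is Set Cover with hard capacities and splittable demands.*

*(c)* Source location. *Buy sources in a capacitated digraph so that the node demands can be routed, either simultaneously or one at a time. The parameter is the number of nodes and arcs.*

*(d)* Weighted density deletion. *Delete vertices from an edge-weighted graph so that the density, or the fractional arboricity, is at most a given rational $D$. The parameter is the number of vertices and edges.*

**Proof.** (a) Let $r_t$ be the rank function of the dual matroid. The vectors $\mathbf 1-y^t$ with $y^t\in P(r_t)$ are the points of the unit cube that dominate a point of the base polytope. Take $b=(\sum_t\lambda_t)\mathbf 1-u$.

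(b) Apply Corollary 5.1 with $Z$ the set of clients, $D=b(Z)$, and
$$h(X)=b(X\cap Z)+\sum_{j\in X\cap E}\lambda_jr_j(Z\setminus X).$$
The function $\mathbf 1[j\in X]\,r_j(Z\setminus X)$ is submodular, because $r_j(Z\setminus X)$ is submodular and nonincreasing in $X$.

(c) For an arc $(u,v)$ of capacity $\kappa$, use the polymatroid $\min\{1,|T\cap\{u,v\}|\}$ with weight $\kappa$, and add $\kappa$ to $b_u$. The share delivered to $v$ is the flow on the arc. For separate routings use one copy of the network per demand.

(d) The rows are the edges and $b$ is the weight vector. A vertex supplies each incident edge with its full weight. There is one polymatroid, of weight $D$. It counts the vertices touched by an edge set in the case of density, and it is the graphic rank function in the case of arboricity. ∎

Costs on the vectors $y^t$ can also be handled, with a small loss. In case (c) this covers non-metric facility location with hard capacities and splittable demands.

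**Corollary 5.3** *Let $w^t\in\mathbb Q_+^m$, let $B,C>0$, and let $0<\gamma<1$. Suppose that some solution of a PCIP has $c^Tx\le B$ and $\sum_t\lambda_t(w^t)^Ty^t\le C$. Then a solution with $c^Tx=O(\log(N/\gamma))B$ and $\sum_t\lambda_t(w^t)^Ty^t\le(1+\gamma)C$ can be found in expected polynomial time.*

**Proof.** Discard the items of cost above $B$ and buy those of cost zero. Let $\Phi(S)$ be the least cost of vectors $y^t$ that complete $S$, and let $S^*$ be the promised set. Its completion obeys the bounds $\lambda_ty_v^t\le C/w_v^t$ whenever $w^t_v>0$.

These bounds can be written into a PCIP of combinatorial size $O(N^2)$. Move $r_t$ to new rows $(t,v)$ of demand zero, and join $(t,v)$ to $v$ by an arc as in Corollary 5.2(c). Its capacity is $C/w_v^t$, or $\lambda_tr_t(V)$ if $w_v^t=0$. Theorem 4.2 then gives a set $S_1$ with $c(S_1)=O(\log N)B$ and $\Phi(S_1)\le kmC$.

For $S\supseteq S_1$, linear programming duality and Theorem 1.1(a) give
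$$\Phi(S)=\max_{z\ge0}\Bigl[(b-A\mathbf 1_S)^Tz-\sum_t\lambda_t\int_0^\infty r_t(\{v:z_v-w^t_v>\theta\})\,d\theta\Bigr].$$
The argument of Lemma 2.1, with coordinatewise maximum and minimum in place of union and intersection, shows that $\Phi$ is supermodular on these sets.

Since $\Phi(S\cup S^*)\le C$, some item $j$ decreases $\Phi(S)-C$ by at least a $c_j/B$ fraction. Add such items until $\Phi(S)\le(1+\gamma)C$. This costs $O(\log(N/\gamma))B$. ∎

Our last application is a weight-independent form of the theorem of Călinescu, Chekuri and Vondrák on disjoint bases of a polymatroid [2].

**Corollary 5.4** *Suppose that the feasible sets of a 0/1 PCIP have a fractional packing of value $\kappa$, in which every item has load at most one. Then there are at least $\frac12\lfloor\kappa/(2\alpha)\rfloor$ disjoint feasible sets.*

**Proof.** The vector with all coordinates $1/\kappa$ dominates a convex combination of feasible solutions. Assign each item to one of $\lfloor\kappa/(2\alpha)\rfloor$ classes uniformly at random. By Corollary 4.1, each class is feasible with probability above $1/2$. ∎

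## 6. Ranks versus weights

We now show that the ranks cannot be dropped from $N$. The reason is that a single polymatroid of large rank can encode any monotone constraint.

**Lemma 6.1** *Let $1\le L\le n$. Let $\mathcal F$ be an upward closed family of nonempty subsets of $[n]$ that contains all sets of size at least $L$. Then $\mathcal F$ is the family of feasible sets of a 0/1 PCIP with $k=1$ and $N=n+(n-1)2^L$.*

**Proof.** Put $\varphi(S)=2^{L-|S|}$ for $S\notin\mathcal F$, and $\varphi(S)=0$ for $S\in\mathcal F$. For distinct $i,j\notin S$ we have $\varphi(S+i)+\varphi(S+j)\le\varphi(S)$. So $\varphi$ is nonincreasing and supermodular.

Take $V=[n]$. The function $r(T)=2^L|T|-\varphi(V\setminus T)$ is an integer polymatroid of rank $(n-1)2^L$. Let $\lambda_1=1$, let $b=2^L\mathbf 1$, and let $A$ be $2^L$ times the identity. Then $p(T)=\varphi(V\setminus T)$, and (1) holds for $S$ if and only if $\varphi(S)=0$. ∎

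The next proof hides a planted solution, as is usual for oracle lower bounds (see, e.g., [20]).

**Theorem 6.1** *Fix an integer $a\ge1$. Let $n$ be large and let $L$ be an integer with $\log_2n\le L\le\sqrt n$. For every randomized algorithm that makes at most $n^a$ oracle queries, there is a PCIP with $n$ rows, $n$ items, $k=1$ and $\log N=\Theta(L)$ on which the following holds. With probability at least $1-2/n$, the output is infeasible or costs at least $L/(2a+2)$ times the optimum.*

**Proof.** Use unit costs. Let $Y$ be a uniformly random set of $s=2a+2$ items. Apply Lemma 6.1 to the family of sets that contain $Y$ or have size at least $L$. The optimum is $s$.

Fix the coins of the algorithm, and run it with the oracle for the family of all sets of size at least $L$. The true oracle answers a query $T$ differently only if $|V\setminus T|<L$ and $Y\subseteq V\setminus T$. A fixed set of size below $L$ contains $Y$ with probability at most $(L/n)^s\le n^{-a-1}$.

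Take a union bound over the queries and the output. With probability at least $1-2/n$, the two runs agree and the output is infeasible or has size at least $L$. Averaging over the coins gives a single $Y$ for which this holds. ∎

Corollary 4.1 also shows that weights and auxiliary rows cannot imitate large ranks, even for a very simple family.

**Theorem 6.2** *Partition $n=s2^{s-1}$ items into $u=2^{s-1}$ blocks of size $s$. Every 0/1 PCIP whose feasible sets are exactly the sets containing a whole block has $N\ge2^{\Omega(n/\log n)}$.*

**Proof.** The average $x$ of the incidence vectors of the blocks has all coordinates $1/u$. If $\alpha\le u/4$, then $R(x)$ contains a block with probability at most $u2^{-s}=1/2$. This contradicts Corollary 4.1. Hence $\log N=\Omega(\alpha)=\Omega(u)$. ∎

## 7. Open questions

We have not optimized the constant in the ratio or the exponent in the running time, and both are large. Is the ratio $(1+o(1))\ln N$ attainable? Is there a deterministic or greedy $O(\log N)$-approximation?

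Our proof needs the weight of each polymatroid to be a scalar. Does Theorem 4.2 remain true when each $\lambda_t$ is replaced by a nonnegative diagonal matrix? Finally, can the factor $1+\gamma$ in Corollary 5.3 be removed?
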